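\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\xcal}{\mathcal{X}}
\newcommand{\convp}{\stackrel{p}{\to}}

\begin{document}

\title{A short proof of consistency for adaptive threshold sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sampler that runs on a stream often has to set its sampling probabilities after seeing the data. Adaptive threshold sampling does so by comparing random priorities with a threshold that may depend on those same priorities. Ting's main asymptotic theorem states that M-estimators remain consistent on such samples, even when a vanishing fraction of the data is kept. Its proof passes through two Donsker theorems.

We give a short proof from first principles. It writes the Horvitz-Thompson weights as a mixture of unweighted subsamples and counts the subsamples that can occur. No chaining, weak convergence, or entropy preservation theorem is used, and one calculation covers linear and sub-linear sample sizes. The proof also shows that the threshold need not converge.
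\end{abstract}

\section{Introduction}

Sampling lets a system fit a model to data that it cannot afford to store. A convenient way to sample is to give each item a random priority and keep the items whose priorities fall below a threshold. When the threshold is fixed, items are kept independently, and inverse probability weighting gives an unbiased estimate of the model's objective function. In practice the threshold is tuned to a memory budget or an error target. It then depends on the priorities, and both independence and unbiasedness can fail.

Ting \cite{ting} developed a framework for such adaptive thresholds. The theorem identified there as the main result (Theorem 10, Section 4.2) says that maximizing the weighted objective still gives a consistent estimator, provided the rescaled threshold converges and comes from a class of finite VC-dimension. It is deduced from two functional central limit theorems (Theorems 11 and 12). The first rests on the uniform entropy Donsker theorem and on closure properties of function classes. The second, for sub-linear samples, adds a thinning construction, a Donsker theorem for classes that change with $n$, and a coupling with uniform priorities.

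We replace all of this with one finite sample inequality. Its proof uses symmetrization, Sauer's lemma, and the bound on the maximum of finitely many signed sums. Each takes a few lines and is proved here, so no empirical process theorem is invoked. We obtain the consistency theorem in full, without its convergence assumptions.

\subsection{Related work}

For priority sampling \cite{duffield}, Thorup \cite{thorup} transfers concentration bounds for subset sums from fixed thresholds to the random threshold, and Daliri et al.\ \cite{daliri} simplify the variance analysis. These results concern one thresholding rule.

In survey sampling, Han and Wellner \cite{han} study uniform limit theorems for Horvitz-Thompson processes with inclusion probabilities bounded away from zero; see Popov \cite{popov} for a counterexample and a corrected condition. Cl\'emen\c{c}on, Bertail and Papa \cite{clemencon} use Sauer's lemma to bound the error of the Horvitz-Thompson risk under a given design. Their bound contains the logarithm of the population size. Here the design is chosen after the priorities are seen, and the sample may grow more slowly than that logarithm.

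Our tools are classical. Symmetrization followed by counting is the method of Vapnik and Chervonenkis \cite{vc}, and Lemma \ref{lem:tools} can be found in \cite{sauer,massart}. The closest argument is that of Baraud \cite{baraud}, who bounds empirical processes by counting level sets and integrating over the level. We apply that device to the sampling weights. Restricting attention to the items that some threshold could select is the idea behind Ting's thinning step. Our contribution is to show that these ideas suffice for the consistency theorem.

Another way to avoid the Donsker theorems is to quote a chaining inequality \cite[Theorem 2.14.1]{vdvw}, together with the covering number bound for VC-classes and a product rule for entropy. The proof below needs none of these three results.

\section{Sampling design and estimation}

We first fix the notation and recall the assumptions of \cite{ting}.

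\subsection{Sampling with thresholds}

Let $(X_i,R_i)$ be i.i.d.\ pairs of an item $X_i\in\xcal$ and its priority $R_i$. Write
\[
F(r|x)=P(R_i<r\mid X_i=x).
\]
This function is non-decreasing and left-continuous in $r$. For continuous priorities it is the conditional CDF. A threshold is a function $t:\xcal\to\mathbb{R}$, and it selects item $i$ when $R_i<t(X_i)$. The Horvitz-Thompson (HT) weight of that item is
\[
W_i(t)=\frac{1(R_i<t(X_i))}{F(t(X_i)|X_i)}.
\]
For a fixed $t$ with positive inclusion probabilities, $\E(W_i(t)\mid X_i)=1$.

Let $\Phi=\{f_\theta\}$ be a class of functions on $\xcal$ indexed by a metric space $(\Theta,\rho)$. The population, full data, and HT objectives are
\[
J(\theta)=\E f_\theta(X_1),\qquad
J_n(\theta)=\frac1n\sum_{i=1}^n f_\theta(X_i),\qquad
\hat J_n(\theta,t)=\frac1n\sum_{i=1}^n f_\theta(X_i)W_i(t).
\]
We follow the usual convention, implicit in \cite{ting}, that the suprema we consider are measurable.

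\subsection{Function classes}

A family of sets \emph{shatters} a finite set if it cuts out every subset of it. The VC-dimension of a class $\tcal$ of thresholds is the largest size of a set shattered by the subgraphs $\{(x,y):y<t(x)\}$, $t\in\tcal$. For $c>0$, the class $c\tcal=\{ct:t\in\tcal\}$ has the same dimension.

The class $\Phi$, with envelope $G=\sup_\theta|f_\theta|$, has a bounded uniform entropy integral (BUEI) if
\[
\int_0^1\sup_Q\sqrt{\log \mathcal N\big(\delta\|G\|_{L_2(Q)},\Phi,L_2(Q)\big)}\,d\delta<\infty .
\]
Here $\mathcal N$ is the covering number, and $Q$ ranges over finitely supported probability measures with $\|G\|_{L_2(Q)}>0$. The assumptions are as follows.

\begin{itemize}
\item[(A1)] $\sup_\theta|J_n(\theta)-J(\theta)|\convp0$, and every sequence with $\liminf_j J(\theta_j)\ge J(\theta_0)$ converges to $\theta_0$.
\item[(A2)] $\Phi$ is a uniformly bounded BUEI-class. We rescale it so that $|f_\theta|\le1$.
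\item[(A3)] $\tcal$ has finite VC-dimension $d$. There are constants $\epsilon>0$ and $B<\infty$ such that $F(t(x)|x)>\epsilon$ and $t(x)\le B$ for all $t\in\tcal$ and $x\in\xcal$.
\item[(A4)] Priorities are non-negative, and $\sup_x|F(r|x)-w_xr|=o(r)$ as $r\downarrow0$, for some weights with $0<m\le w_x\le M<\infty$.
\end{itemize}
Assumption (A1) spells out the conditions on the objective that Ting takes from \cite[Theorem 2.12]{kosorok}. The others are the conditions of \cite[Theorem 12]{ting}.

We use only a weak consequence of the entropy condition. Let $K(\delta)$ be the least number with the following property: for every finite list $z_1,\dots,z_N\in\xcal$, there is a set of at most $K(\delta)$ vectors in $[-1,1]^N$ that approximates each $(f_\theta(z_j))_{j\le N}$ to within $\delta N$ in $\ell_1$ norm. Under (A2),
\begin{equation}\label{eq:K}
K(\delta)<\infty\quad\text{for every }\delta>0 .
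\end{equation}
Indeed, the entropy integrand is non-increasing, so it is finite at every $\delta>0$. Take $Q$ to be the empirical measure of the list, use $G\le1$ and $\|\cdot\|_{L_1(Q)}\le\|\cdot\|_{L_2(Q)}$, and clip the centers of the cover to $[-1,1]$. If $G$ vanishes on the list, the zero vector suffices.

\section{Asymptotic behavior}

\subsection{Basic overview}

If the HT objective is accurate for all thresholds in a class at once, then it does not matter how one of them is chosen. There are two apparent obstacles to proving this by counting. The weights vary continuously with the threshold, and they grow without bound as the sampling rate goes to zero.

The identity $1/\pi=\int_\pi^\infty s^{-2}\,ds$ removes the first obstacle. It splits a weighted sample into unweighted layers, one for each $s$. An item belongs to a layer exactly when its threshold lies in an interval, whose endpoints are its priority and a quantile of its priority distribution. The VC-dimension bounds the number of outcomes of such comparisons.

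For the second obstacle, suppose all inclusion probabilities are of order $p$. Only about $np$ items can be selected by any threshold, and each has a coefficient of order $1/(np)$ in the objective. So the objective behaves like an ordinary average of $np$ terms, however small $p$ is.

\subsection{Technical overview}

Theorem \ref{thm:bound} below turns this into an inequality for a fixed stream. Lemma \ref{lem:scale} checks that the inclusion probabilities of $c\tcal$ are all of the same order. Together they give the main result.

\begin{theorem}[Consistency]\label{thm:main}
Assume (A1)--(A4). Let $c_n>0$ be constants with $nc_n\to\infty$. Let $T^{(n)}$ be thresholds, depending in any way on the data and priorities, such that $T^{(n)}\in c_n\tcal$ with probability tending to one. If
\[
\hat J_n(\hat\theta_n,T^{(n)})\ge\sup_\theta\hat J_n(\theta,T^{(n)})-o_p(1),
\]
then $\rho(\hat\theta_n,\theta_0)\convp0$.
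\end{theorem}

\begin{proof}
Condition on the items. By Lemma \ref{lem:scale}, Theorem \ref{thm:bound} applies to $c_n\tcal$ with a fixed $\kappa$ and with $k=\kappa an\min(c_n,1)\to\infty$. Its bound does not depend on the items. Letting $n\to\infty$ and then $\delta\to0$, and using \eqref{eq:K}, gives
$\E\sup_{\theta,\,t\in c_n\tcal}|\hat J_n(\theta,t)-J_n(\theta)|\to0$. By (A1),
\[
D_n:=\sup_\theta|\hat J_n(\theta,T^{(n)})-J(\theta)|\convp0 .
\]
Hence $J(\hat\theta_n)\ge J(\theta_0)-2D_n-o_p(1)=J(\theta_0)-o_p(1)$. The second part of (A1) implies that $\sup\{J(\theta):\rho(\theta,\theta_0)\ge\eta\}<J(\theta_0)$ for each $\eta>0$. Therefore $P(\rho(\hat\theta_n,\theta_0)\ge\eta)\to0$.
\end{proof}

This contains Theorem 10 of \cite{ting}, which also assumes that $c_n$ and the rescaled thresholds converge. That theorem is printed with $T^{(n)}\in\tcal$ and $c_nT^{(n)}\convp T$, while the Donsker theorem used in its proof concerns thresholds $c_nt$ with $t\in\tcal$. Theorem \ref{thm:main} covers both normalizations: for $T^{(n)}\in\tcal$, apply it with the constant sequence $1$.

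\section{Uniform bounds by counting}

We need two classical facts and include their proofs. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, independent of everything else.

\begin{lemma}\label{lem:tools}
(a) A family of subsets of an $\ell$-point set that shatters no $d+1$ points has at most $(\ell+1)^d$ members.

(b) For a finite non-empty set $V\subset[-1,1]^N$,
\[
\E\max_{v\in V}\Big|\sum_i\sigma_iv_i\Big|\le\sqrt{2N\log(2|V|)}.
\]
\end{lemma}

\begin{proof}
(a) If $\ell=0$ or $d=0$, there is at most one member. Otherwise delete a point $z$ from every member. By induction, at most $\ell^d$ distinct sets result. Those that arise twice, with and without $z$, shatter no $d$ points, so there are at most $\ell^{d-1}$ of them. Finally, $\ell^d+\ell^{d-1}\le(\ell+1)^d$.

(b) Call the expectation $\mu$. For $\lambda>0$, Jensen's inequality gives
$e^{\lambda\mu}\le\sum_{v\in V}2\prod_i\cosh(\lambda v_i)\le2|V|e^{\lambda^2N/2}$.
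Take logarithms and optimize over $\lambda$.
\end{proof}

\subsection{A bound for fixed streams}

In this subsection the items $x_1,\dots,x_n$ are fixed and arbitrary. The priorities are independent, with $F_i(r)=P(R_i<r)=F(r|x_i)$.

\begin{theorem}\label{thm:bound}
Suppose $|f_\theta|\le1$ for all $\theta$. Let $\tcal$ be any class of thresholds of VC-dimension at most $d$ such that
\[
0<p\le F_i(t(x_i))\le\kappa p\qquad\text{for all $i$ and all }t\in\tcal .
\]
Put $k=\kappa np$. Then for every $\delta>0$,
\[
\E\sup_{\theta,t}|\hat J_n(\theta,t)-J_n(\theta)|
\le2\kappa\left(\delta+\sqrt{\frac{2\log\big(2K(\delta)(2k+1)^d\big)}{k}}\right).
\]
\end{theorem}

The proof first introduces random signs, which allows us to hold the priorities fixed. It then splits the weights into layers and counts the possibilities for each layer.

\begin{proof}
Let $W_i'(t)$ be the weights built from an independent copy $(R_i')$ of the priorities. They have mean $1$. Exchanging $R_i$ and $R_i'$ preserves the joint law and reverses the sign of $W_i(t)-W_i'(t)$ for every $t$. Jensen's inequality and the triangle inequality therefore give
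\begin{align}
\E\sup_{\theta,t}|\hat J_n(\theta,t)-J_n(\theta)|
&\le\frac1n\E\sup_{\theta,t}\Big|\sum_i f_\theta(x_i)\big(W_i(t)-W_i'(t)\big)\Big|\nonumber\\
&\le\frac2n\E\sup_{\theta,t}\Big|\sum_i\sigma_if_\theta(x_i)W_i(t)\Big|.\label{eq:sym}
\end{align}
Let $S=\{i:R_i<\sup_t t(x_i)\}$ be the set of items that some threshold selects, and let $N=|S|$. By left-continuity, $P(i\in S)=\sup_tF_i(t(x_i))\le\kappa p$. Thus $\E N\le k$.

Now fix the priorities. For $s\ge p$, let $q_i(s)=\sup\{r:F_i(r)\le s\}$, which may be $+\infty$, and define the layer
\[
A(t,s)=\{i\in S:\ R_i<t(x_i)\le q_i(s)\}.
\]
By left-continuity again, $t(x_i)\le q_i(s)$ if and only if $F_i(t(x_i))\le s$. Hence
\begin{equation}\label{eq:layers}
W_i(t)=\int_p^\infty 1\big(i\in A(t,s)\big)\,\frac{ds}{s^2}.
\end{equation}

Fix $s$. The layer $A(t,s)$ is determined by which of the points $(x_i,R_i)$ and $(x_i,q_i(s))$, $i\in S$, lie in the subgraph of $t$. Points with $q_i(s)=\infty$ can be omitted. By Lemma \ref{lem:tools}(a), at most $(2N+1)^d$ layers occur as $t$ varies.

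Choose at most $K(\delta)$ vectors in $[-1,1]^S$ that approximate every $(f_\theta(x_i))_{i\in S}$ to within $\delta N$ in $\ell_1$ norm, and multiply each by the indicator of each layer. This gives at most $K(\delta)(2N+1)^d$ vectors, which approximate every $\big(f_\theta(x_i)1(i\in A(t,s))\big)_{i\in S}$ to the same accuracy. Write $L(u)=\log\big(2K(\delta)(2u+1)^d\big)$. By Lemma \ref{lem:tools}(b),
\begin{equation}\label{eq:one}
\E_\sigma\sup_{\theta,t}\Big|\sum_{i\in A(t,s)}\sigma_if_\theta(x_i)\Big|\le\delta N+\sqrt{2NL(N)} .
\end{equation}

Insert \eqref{eq:layers} into \eqref{eq:sym}, move the supremum inside the integral, and apply \eqref{eq:one}. Since $\int_p^\infty s^{-2}ds=1/p$, the quantity to be bounded is at most
\[
\frac{2}{np}\,\E\Big(\delta N+\sqrt{2NL(N)}\Big)\le\frac{2\kappa}{k}\Big(\delta k+\sqrt{2kL(k)}\Big).
\]
The last step uses the Cauchy-Schwarz inequality and $\E L(N)\le L(k)$, which holds because $L$ is concave and non-decreasing.
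\end{proof}

\subsection{Linear and sub-linear samples}

It remains to check the condition on the inclusion probabilities. This is the only place in the proof of Theorem \ref{thm:main} where (A4) is used.

\begin{lemma}\label{lem:scale}
Under (A3) and (A4), there are constants $a,\kappa>0$ such that
\[
a\min(c,1)\le F(ct(x)|x)\le\kappa a\min(c,1)
\]
for all $c>0$, $t\in\tcal$ and $x\in\xcal$.
\end{lemma}

\begin{proof}
By (A4), choose $0<r_0\le\epsilon/(2M)$ such that $mr/2\le F(r|x)\le2Mr$ for all $x$ and all $0<r\le r_0$. Then $F(r_0|x)\le\epsilon$, so (A3) gives $r_0<t(x)\le B$. Also $F(r|x)\le r/r_0$ for every $r>0$, because $2M\le1/r_0$ and $F\le1$. With $u=\min(c,1)$,
\[
\frac{mr_0}{2}\,u\le F(ur_0|x)\le F(ct(x)|x)\le\min\Big(\frac{cB}{r_0},1\Big)\le\frac{B}{r_0}\,u .
\]
Take $a=mr_0/2$ and $\kappa=B/(ar_0)$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Applications and remarks}

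\subsection{Heuristic thresholds}

Since no limit has to be identified, a thresholding rule can be justified just by bounding its sample size. Let $R_{(j)}$ be the $j$th smallest of the first $n$ priorities.

\begin{corollary}
Assume (A1), (A2) and (A4). Let $k_n\to\infty$ be integers with $k_n=o(n)$, and fix an integer $b\ge1$. Suppose all items share a threshold $T^{(n)}$, chosen by any rule with $R_{(k_n+1)}\le T^{(n)}\le R_{(bk_n+1)}$. Then any $\hat\theta_n$ that maximizes $\hat J_n(\theta,T^{(n)})$ up to $o_p(1)$ is consistent.
\end{corollary}

\begin{proof}
Put $c_n=k_n/n$. For fixed $y>0$, the number of priorities below $c_ny$ is binomial, with mean between $(my-o(1))k_n$ and $(My+o(1))k_n$. By Chebyshev's inequality, $T^{(n)}/c_n\in[1/(2M),2b/m]$ with probability tending to one. The constant functions with values in this interval satisfy (A3), with $d=1$ and with $\epsilon$ supplied by (A4). Apply Theorem \ref{thm:main}.
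\end{proof}

The case $b=1$ is bottom-$k$ sampling. Larger values of $b$ allow, for example, a rule that stops on an estimated variance within a prescribed range of sample sizes.

\subsection{Unbounded objectives}

Theorem \ref{thm:main} remains true if $\Phi$ is BUEI with respect to any integrable envelope $G$. For $h>0$, the class $\{h^{-1}f_\theta1(G\le h)\}$ satisfies \eqref{eq:K}, as one sees by taking $Q$ to be the empirical measure of the listed points with $G\le h$. Theorem \ref{thm:bound} handles this part of the objective. Since $W_i(t)\le1(i\in S)/p$, the remaining part adds at most $(\kappa+1)\E[G1(G>h)]$ to the expected uniform error. Let $n\to\infty$ and then $h\to\infty$.

\subsection{Gaussian limits}

We neither use nor reprove the two Donsker theorems of \cite{ting}. One assertion of the second needs a correction. Theorem 12 there states that the sub-linear process has the same limit law as a process with uniform priorities and non-vanishing thresholds. Take $f\equiv1$, $\mathit{Uniform}(0,1)$ priorities, $t\equiv1/2$, and $M=T=1$ in the notation of that theorem. Both processes are then centered and scaled binomial counts, with variances $2-c_n$ and $1$. Their limits are $N(0,2)$ and $N(0,1)$. The difference comes from the fluctuation in the size of the thinned sample. It does not affect the consistency theorem.

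\section{Future work and conclusion}

Consistency under adaptive thresholds follows from two properties of the threshold class. Its inclusion probabilities have a common order of magnitude, and it produces polynomially many outcomes when compared with two numbers per item. The resulting bound holds for any fixed stream and depends on its length only through the sample size parameter $k$.

When $K(\delta)$ is polynomial in $1/\delta$, choosing $\delta=k^{-1/2}$ gives an error of order $\sqrt{\log k/k}$. The logarithm is the cost of avoiding chaining. It would be useful to have an equally short argument for heavy-tailed sampling weights, where the ratio $\kappa$ is unbounded.

\end{document}
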